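# How informative can an empirical risk measure be for high-dimensional portfolios?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well all portfolios of $p$ assets can be ranked simultaneously from $m$ observations when $p/m\to c\in(0,1)$. The returns are independent and identically distributed, are generated by i.i.d. components with more than four moments, and have an unrestricted covariance matrix. The empirical out-of-sample variance and relative loss may prefer a portfolio whose true variance is larger by a factor tending to $(1+\sqrt c)^2/(1-\sqrt c)^2$. We prove that the smallest factor which any risk measure can asymptotically guarantee is a strictly smaller constant $\kappa(c)$, given by an explicit scalar differential equation. It is attained by reweighting the Cholesky factor of the sample covariance matrix. As $c\to1$, we have $\kappa(c)\sim 4(1+\sqrt2)^{2\sqrt2}/(1-c)$, against $16/(1-c)^2$ for the empirical variance. The same constant yields the exact asymptotic minimax error of covariance estimation in the relative spectral norm. It also yields the exact asymptotic minimax relative loss of minimum variance portfolios under the least favourable linear constraint.

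## 1 Introduction

In the portfolio theory of Markowitz (1952), risk is measured by the variance, which has to be estimated from data. When the number of assets is comparable to the sample size, an optimized portfolio looks much safer in the sample than it is (see, e.g., El Karoui (2010)). Competing strategies, such as the shrinkage portfolios of Frahm and Memmel (2010) and Bodnar et al. (2018), are therefore compared on a separate evaluation sample.

Let $\Sigma$ be the covariance matrix of $p$ asset returns. A portfolio is a vector $w$ with $\mathbf 1^\top w=1$. Its out-of-sample variance and its loss relative to the global minimum variance (GMV) portfolio are

$$V_w=w^\top\Sigma w,\qquad L_w=\mathbf 1^\top\Sigma^{-1}\mathbf 1\;V_w-1 .$$

Let $S_m$ be the sample covariance matrix of $m$ evaluation returns, with $p/m\to c\in(0,1)$. The empirical counterparts are

$$\hat V_S(w)=w^\top S_mw,\qquad \hat L_S(w)=(1-c)\,\mathbf 1^\top S_m^{-1}\mathbf 1\;\hat V_S(w)-1 .$$

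Bodnar, Parolya and Thorsén (2021) ask whether these measures are informative enough to rank high-dimensional portfolios. They derive the limits of both for four portfolios that are independent of the evaluation sample, and they argue in favour of the relative loss.

In practice the evaluation period is public, and strategies are often designed with knowledge of it (see, White (2000), Bailey et al. (2017)). An evaluator who does not know how the candidates were produced needs a ranking that is valid for all portfolios at once. We call any real function $\hat V(w)$ computed from the $m$ observations a *risk measure*. It need not be quadratic or continuous. Its *resolution* is

$$\mathcal R(\hat V)=\sup\left\{\frac{V_w}{V_{w'}}:\ \mathbf 1^\top w=\mathbf 1^\top w'=1,\ \ \hat V(w)\le \hat V(w')\right\}.\tag{1.1}$$

This is the largest factor by which the preferred portfolio can be riskier than its competitor. We write $\mathcal R_\ell(\hat V)$ when the supremum is restricted to portfolios with $L_w,L_{w'}\le\ell$.

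We find the exact asymptotic minimax value $\kappa(c)$ of (1.1) in the model of Bodnar, Parolya and Thorsén (2021), restated in (2.1), with $\Sigma$ unrestricted. Neither $\hat V_S$ nor $\hat L_S$ attains it for any $c\in(0,1)$, and both miss it by an unbounded factor as $c\to1$. We construct a measure that attains it for every $\Sigma$. Conversely, for every risk measure there are normal markets in which any better resolution fails with probability tending to one. This remains true among portfolios whose relative loss is at most a sufficiently large constant.

The problem is closely related to covariance estimation in the spectral norm. Rates for that problem are known up to constant factors (see, Cai et al. (2010), Koltchinskii and Lounici (2017), Ma et al. (2024)). Precise results for the sample covariance matrix itself are given by Bai and Yin (1993) and Stojnic (2026). The closest work is Donoho and Ghorbani (2018). They find optimal and minimax eigenvalue shrinkage for the condition number loss in the spiked model, where all but a fixed number of population eigenvalues equal one. We borrow their link between this loss and worst-case Sharpe ratios. For unrestricted $\Sigma$, James and Stein (1961) introduced reweighted Cholesky factors and proved minimaxity under the entropy loss, by an invariance argument of the kind developed in Kiefer (1957). The entropy risk is a sum over the columns of the factor, whereas spectral losses have no such decomposition. To our knowledge, their minimax constant over unrestricted $\Sigma$ was not known for any $c\in(0,1)$.

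Section 2 defines the constant and the optimal risk measure. Section 3 states the minimax theorems, and Section 4 concludes. All proofs are in the appendix (Section 5).

## 2 Reweighted empirical out-of-sample variance

The returns follow the model

$$y_i=\mu+\Sigma^{1/2}x_i,\qquad i=1,\dots,m,\tag{2.1}$$

where $\mu$ and the positive definite matrix $\Sigma$ are unknown. All entries of $x_1,\dots,x_m$ are independent and follow one fixed law with mean zero, variance one and a finite absolute moment of order $4+\varepsilon_0$, for some $\varepsilon_0>0$.

For $c\in(0,1)$, put $\kappa_S(c)=(1+\sqrt c)^2/(1-\sqrt c)^2$ and consider, for $\sigma\ge1$,

$$\frac{dz}{d\sigma}=\frac{z\,(2-z-\sigma+2z\sigma)}{\sigma\,(1+z\sigma)},\qquad z(1)=\big(\sqrt{1+c}-\sqrt c\big)^2 .\tag{2.2}$$

**Theorem 2.1.** *The solution of (2.2) first reaches the value $1$ at a finite point $\sigma_c$. Define*

$$\kappa(c)=\sigma_c^2,\qquad \gamma=(1+\sqrt2)^{2\sqrt2}\approx12.096 .$$

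*Then,*

*(i) $1<\kappa(c)<\kappa_S(c)$ for every $c\in(0,1)$;*

*(ii) $\sqrt{\kappa(c)}\le 1+2\sqrt{\gamma/(1-c)}$ for every $c\in(0,1)$;*

*(iii) $(1-c)\kappa(c)\to4\gamma$ as $c\to1$.*

The optimal weights come from the following system on $0\le t\le c$:

$$a'=\frac{a^2(\alpha+\beta)}{\alpha W},\quad b'=-\frac{b^2(\alpha+\beta)}{\beta W},\quad \alpha'=-\frac{ta^2}{\alpha W},\quad \beta'=-\frac{tb^2}{\beta W},\quad W'=-2(b-a).\tag{2.3}$$

Its terminal values are

$$\alpha(c)=\sqrt c\,a(c)=\frac{\sqrt{1+c}-\sqrt c}{2},\quad \beta(c)=\sqrt c\,b(c)=\frac{\sqrt{1+c}+\sqrt c}{2},\quad W(c)=1-c .\tag{2.4}$$

For a positive function $f$ with nonvanishing derivative, define

$$e_f(t)=(1-c)f(c)+2\int_t^c f(r)\,dr+\frac{f(t)^2}{f'(t)} .\tag{2.5}$$

**Theorem 2.2.** *For every $c\in(0,1)$, the system (2.3)–(2.4) has a smooth solution on $[0,c]$ with all five components positive. It satisfies $e_a=e_b>0$ and $b(0)/a(0)=\kappa(c)$.*

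Write $e=e_a$. Let $S_m=BB^\top$ be the Cholesky decomposition, with $B$ lower triangular, and set

$$\hat\Sigma_*=BDB^\top,\qquad D=\operatorname{diag}\big(1/e(cj/p)\big)_{j=1}^p,\qquad \hat V_*(w)=w^\top\hat\Sigma_*w .\tag{2.6}$$

Any fixed ordering of the assets may be used. If $S_m$ is singular, which has probability tending to zero, put $\hat\Sigma_*=I$.

**Theorem 2.3.** *Let $y_i$, $i=1,\dots,m$, follow model (2.1). Then,*

$$\min_{w\ne0}\frac{w^\top\Sigma w}{w^\top\hat\Sigma_*w}\xrightarrow{P}a(0),\qquad \max_{w\ne0}\frac{w^\top\Sigma w}{w^\top\hat\Sigma_*w}\xrightarrow{P}b(0),$$

*uniformly in $\mu$ and $\Sigma$, for $p/m\to c\in(0,1)$ as $m\to\infty$.*

Thus, up to factors tending to one, the interval $[a(0)\hat V_*(w),\,b(0)\hat V_*(w)]$ contains the true variance of every portfolio, however that portfolio depends on the data.

## 3 Minimax resolution and minimax relative loss

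Let $P_\Sigma$ denote the law of $m$ independent $N_p(0,\Sigma)$ returns. This is a special case of (2.1), so lower bounds under $P_\Sigma$ are lower bounds for the whole model. Procedures may be randomized. We assume only that their losses are jointly measurable in the data, the randomization and $\Sigma$. If a procedure also uses an in-sample period, then $m$ counts those observations too.

**Theorem 3.1.** *Let $y_i$, $i=1,\dots,m$, follow model (2.1). Then,*

*(i) $\mathcal R(\hat V_S)$ and $\mathcal R(\hat L_S)$ converge in probability to $\kappa_S(c)$, uniformly in $\mu$ and $\Sigma$;*

*(ii) $\mathcal R(\hat V_*)\le\kappa(c)+o_P(1)$, uniformly in $\mu$ and $\Sigma$;*

*(iii) for every $\rho<\kappa(c)$ there is a finite $\ell=\ell(\rho,c)$ such that*

$$\sup_{\hat V}\ \inf_{\Sigma}\ P_\Sigma\big(\mathcal R_\ell(\hat V)\le\rho\big)\to0,$$

*for $p/m\to c\in(0,1)$ as $m\to\infty$, where the supremum is over all risk measures.*

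Since $\mathcal R_\ell\le\mathcal R$, the minimax resolution is exactly $\kappa(c)$. The improvement over the empirical variance holds at every covariance matrix. The larger portfolio in the empirical study of Bodnar, Parolya and Thorsén (2021) has $c=0.95$. There $\kappa_S\approx6082$, while Theorem 2.1(ii) gives $\kappa<1032$.

The same constant governs portfolio construction. Consider variance minimization under a linear constraint $\theta^\top w=1$, with relative loss

$$L(w;\theta)=\theta^\top\Sigma^{-1}\theta\;w^\top\Sigma w-1 .$$

The choice $\theta=\mathbf 1$ gives the GMV problem. If $\theta$ is a forecast of excess returns, then $1+L$ is the squared ratio of the optimal to the attained Sharpe ratio under that forecast. Forecasts may depend on the same data, so we evaluate a rule $\theta\mapsto\hat w(\theta)$ with $\theta^\top\hat w(\theta)=1$ by

$$\bar L(\hat w)=\sup_{\theta\ne0}L(\hat w(\theta);\theta).$$

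Let $\hat w_S$ and $\hat w_*$ be the rules $A^{-1}\theta/(\theta^\top A^{-1}\theta)$ with $A=S_m$ and $A=\hat\Sigma_*$, respectively.

**Theorem 3.2.** *Let $y_i$, $i=1,\dots,m$, follow model (2.1), and put $L_*(c)=(\kappa(c)-1)^2/(4\kappa(c))$. Then,*

*(i) $\bar L(\hat w_S)\xrightarrow{P}4c/(1-c)^2$ and $\bar L(\hat w_*)\xrightarrow{P}L_*(c)$, uniformly in $\mu$ and $\Sigma$;*

*(ii) $\sup_{\hat w}\inf_\Sigma P_\Sigma(\bar L(\hat w)\le\lambda)\to0$ for every $\lambda<L_*(c)$,*

*for $p/m\to c\in(0,1)$ as $m\to\infty$. The supremum is over all rules, including those not based on a covariance estimator.*

For the fixed constraint $\theta=\mathbf 1$, the sample portfolio has limiting loss $c/(1-c)$. Since $L_*(c)\sim\gamma/(1-c)$ as $c\to1$, the same order is attainable for all constraints simultaneously. The sample covariance matrix loses a further power of $1-c$.

**Corollary 3.3.** *Let $\mathcal E(\hat\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|$, with the spectral norm and the symmetric square root. Under model (2.1),*

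$$\mathcal E\left(\frac{2a(0)b(0)}{a(0)+b(0)}\,\hat\Sigma_*\right)\xrightarrow{P}\frac{\kappa(c)-1}{\kappa(c)+1},$$

*uniformly in $\mu$ and $\Sigma$, for $p/m\to c\in(0,1)$. For every $\lambda$ below this limit, $\sup_{\hat\Sigma}\inf_\Sigma P_\Sigma(\mathcal E(\hat\Sigma)\le\lambda)\to0$.*

For a portfolio chosen independently of the evaluation sample, the empirical variance remains consistent when $c\ge1$. Simultaneous ranking is then impossible.

**Corollary 3.4.** *If $p/m\to c\ge1$, then the conclusion of Theorem 3.1(iii) holds for every finite $\rho$.*

## 4 Summary

In model (2.1) with unrestricted covariance matrix and $c\in(0,1)$, one constant solves three minimax problems: ranking all portfolios, minimizing variance under all linear constraints, and estimating $\Sigma$ in the relative spectral norm. The sample covariance matrix is suboptimal in each, and a deterministic reweighting of its Cholesky factor is optimal in each.

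The covariance matrices used in the lower bounds may be very ill-conditioned. We do not determine the minimax constants under prior bounds on the spectrum of $\Sigma$, or under serial dependence.

## 5 Appendix

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. "With high probability" means with probability tending to one as $m\to\infty$.

### Proof of Theorem 2.1

Put $F(\sigma,z)=2z(1+\sigma^2)-(\sigma-z)^2$. For $\sigma\ge1$ it is strictly increasing in $z\in[0,1]$, and

$$F(\sigma,1)=(1+\sigma)^2,\qquad F(1,z(1))=4(1-c)z(1)>0 .$$

Its zero $z_*(\sigma)\in(0,1)$ has the parametrization

$$\sigma=\frac{1-r^2}{2r},\qquad z_*=\frac{(1-r)^2}{2},\qquad 0<r\le\sqrt2-1 .$$

Direct expansion shows that along (2.2)

$$\frac{dF}{d\sigma}=\frac{2-2z+4z\sigma}{\sigma(1+z\sigma)}\,F .$$

Hence $F>0$, and the solution exists and stays above $z_*$ for as long as $z\le1$. It also follows that

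$$\frac{d}{d\sigma}\log\frac{F}{\sigma^4}=-h(\sigma,z),\qquad h(\sigma,z)=\frac{2(1+z)}{\sigma(1+z\sigma)},\tag{5.1}$$

$$\frac{d}{d\sigma}\log\frac{4\sigma F}{z(1+\sigma)^4}=\frac{(1-z)(\sigma-1)^2}{\sigma(1+\sigma)(1+z\sigma)} .\tag{5.2}$$

The function $h$ is nonincreasing in $z$. Using $1+z_*\sigma=(1+r^2)(1+2r-r^2)/(4r)$, we get

$$\begin{aligned}I_*:=\int_1^\infty h(\sigma,z_*)\,d\sigma&=\int_0^{\sqrt2-1}\left(\frac2{1-r}-\frac6{1+r}+\frac{16-8r}{1+2r-r^2}\right)dr\\&=\log16+(2\sqrt2-2)\log(1+\sqrt2).\end{aligned}$$

While $z\le1$, equation (5.1) gives $(1+\sigma)^2\ge F\ge4(1-c)z(1)\sigma^4\exp(-I_*)$. This bounds $\sigma$, so $\sigma_c$ is finite. Also $\sigma_c>1$, because $z(1)<1$.

(i) Integrating (5.2) from $1$ to $\sigma_c$ gives $4\sigma_c/(1+\sigma_c)^2>1-c$. This is equivalent to $\sigma_c^2<\kappa_S(c)$.

(ii) Integrating (5.1) gives

$$\frac{(1-c)\,\sigma_c^4}{(1+\sigma_c)^2}=\frac1{4z(1)}\exp\int_1^{\sigma_c}h(\sigma,z)\,d\sigma .\tag{5.3}$$

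Since $z(1)\ge(1+\sqrt2)^{-2}$, the right side is at most $4\gamma$. Now use $\sigma_c-1\le\sigma_c^2/(1+\sigma_c)$.

(iii) The right side of (5.3) is at least $1/4$, so $\sigma_c\to\infty$ as $c\to1$. For fixed $\sigma$, (5.1) gives $0<F\le4(1-c)\sigma^4$, and hence $z(\sigma)\to z_*(\sigma)$. By dominated convergence, the right side of (5.3) tends to $4\gamma$. ∎

### Proof of Theorem 2.2

Solve (2.3) backwards from $c$, for as long as $t\ge0$ and all components are positive and finite. The identities

$$(\alpha+\beta)^2=W+2t(b-a),\qquad \frac{\beta^2}{b}-\frac{\alpha^2}{a}=t\tag{5.4}$$

hold at $t=c$. Both sides of the first have derivative $2t(b'-a')$. The left side of the second then has derivative $[(\alpha+\beta)^2-2t(b-a)]/W=1$. So both identities hold throughout.

Put

$$\sigma=\frac{\alpha b}{\beta a},\qquad z=\frac{\alpha^2b}{\beta^2a},\qquad \nu=\frac bW .$$

Then $\alpha/\beta=z/\sigma$, $a/b=z/\sigma^2$ and, by (5.4), $1-z=tb/\beta^2$. The logarithmic derivatives of $a,b,\alpha,\beta,W$ are, respectively,

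$$\nu\frac{z+\sigma}{\sigma^2},\quad-\nu\frac{z+\sigma}{\sigma},\quad-\nu\frac{1-z}{\sigma^2},\quad-\nu(1-z),\quad-2\nu\Big(1-\frac z{\sigma^2}\Big).\tag{5.5}$$

Consequently,

$$(\log\sigma)'=-\nu\frac{1+\sigma}{\sigma^2}(1+z\sigma),\qquad(\log z)'=-\nu\frac{1+\sigma}{\sigma^2}(2-z-\sigma+2z\sigma).$$

As $t$ decreases, $\sigma$ increases from $1$, and $(\sigma,z)$ follows the solution of (2.2). For $t>0$ we have $z<1$, and therefore $\sigma<\sigma_c$. Since $-(\log\sigma)'\ge\nu/\sigma_c$, the integral of $\nu$ is at most $\sigma_c\log\sigma_c$.

Each expression in (5.5) is at most $2\nu$ in absolute value. So all five components stay in a compact subset of $(0,\infty)$, and the solution extends to $[0,c]$. At $t=0$ we have $z=1$, whence $b(0)/a(0)=\sigma_c^2$.

Finally, $b(c)-a(c)=1$, so $W(t)=(1-c)(b(c)-a(c))+2\int_t^c(b-a)$. By (2.3), also $a^2/a'-b^2/b'=W$. Thus $e_a=e_b$, and $e_a>0$ because $a'>0$. ∎

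### A block model

The remaining proofs use four lemmas. Let $n\in\{m-1,m\}$, and let $T$ be the Cholesky factor of a standard Wishart matrix with $n$ degrees of freedom, divided by $n$. By the Bartlett decomposition, its entries are independent, with $nT_{jj}^2\sim\chi^2_{n-j+1}$ and $T_{ij}\sim N(0,1/n)$ for $i>j$. Its extreme singular values converge to $1\pm\sqrt c$ (Bai and Yin (1993)). Put $R=2/(1-\sqrt c)$, so that $\|T\|,\|T^{-1}\|\le R$ with high probability.

Fix a large integer $K$, and set $\delta=c/K$, $t_k=k\delta$ and $s(t)=\sqrt{1-t}$. Split the $p$ coordinates into $K$ consecutive blocks whose sizes differ by at most one. For a vector $w$, write $w_k$ for its $k$th block, and $w_{<k}$ and $w_{>k}$ for the preceding and following blocks. Unless stated otherwise, constants $C$ and $O(\cdot)$ terms depend only on $c$.

Let $\tilde T$ be $T$ with its $k$th diagonal block replaced by $s(t_k)I$, for each $k$. Let $E$ be block diagonal with blocks $e(t_k)I$. By the usual net argument, a matrix of order $N$ with independent centred normal entries of variance at most $1/n$ has norm $O(\sqrt{N/n})$ with high probability. Together with the concentration of the $\chi^2$ entries, this gives, with high probability,

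$$\|T-\tilde T\|\le C\sqrt\delta,\qquad\|D-E^{-1}\|\le C\delta,\qquad\|\tilde T\|,\|\tilde T^{-1}\|\le2R .\tag{5.6}$$

We view a pair $\psi=(w,u)\in\mathbb R^p\times\mathbb R^p$ as a list of $2K$ vectors $(w_k,u_k)_{k\le K}$. A block diagonal $2K\times2K$ matrix $Y$ with $2\times2$ blocks $Y_k$ acts on such lists in the natural way. Define the diagonal matrix $\mathcal S(Y)$ by

$$\mathcal S(Y)_k=\delta\operatorname{diag}\Big(\sum_{l<k}Y_l^{22},\ \sum_{l>k}Y_l^{11}\Big),$$

so that $\|\mathcal S(Y)\|\le\|Y\|$.

For $f\in\{a,b\}$, let $H=H_0-X$ be the symmetric matrix with

$$\psi^\top H\psi=\frac{|w|^2}{f(0)}+u^\top Eu-2w^\top\tilde Tu,\qquad\psi^\top X\psi=2\sum_{l>k}w_l^\top T_{lk}u_k,$$

where $T_{lk}$ denotes a block of $T$. Define

$$M(t)=\begin{pmatrix}f+s^2f'&sf'/f\\ sf'/f&f'/f^2\end{pmatrix},\qquad M(t)^{-1}=\begin{pmatrix}1/f&-s\\-s&f^2/f'+s^2f\end{pmatrix},$$

and let $M$ have the blocks $M(t_k)$. Integration gives

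$$\frac1{f(t)}+\int_0^tM^{22}=\frac1{f(0)},\qquad\frac{f^2}{f'}+s^2f+\int_t^cM^{11}=e_f(t)=e(t).$$

Replacing the integrals by Riemann sums, we obtain

$$\|H_0-M^{-1}-\mathcal S(M)\|\le C\delta .\tag{5.7}$$

This is an approximate matrix Dyson equation. Its role in locating spectral edges is familiar from Lehner (1999), and triangular Gaussian models were studied by Dykema and Haagerup (2004). We use only (5.7) itself. The first lemma adapts the Gaussian comparison proof of the Wishart edges (see, Davidson and Szarek (2001)).

**Lemma 5.1.** *It holds that $\lambda_{\max}(TDT^\top)\le1/a(0)+o_P(1)$ and $\lambda_{\min}(TDT^\top)\ge1/b(0)-o_P(1)$.*

*Proof.* We use the following consequence of Slepian (1962) and Gordon (1985). Let $\Xi$ and $\Xi'$ be continuous centred Gaussian processes on a product of compact sets. Suppose that

$$\mathbb E\,\Xi(w,u)\Xi(w',u')\ge\mathbb E\,\Xi'(w,u)\Xi'(w',u'),$$

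with equality when $w=w'$. Add the same continuous deterministic function to both. Then $\max_w\max_u$ is stochastically smaller for $\Xi$ than for $\Xi'$, and $\min_w\max_u$ is stochastically larger.

Work on $|w|=1$, $|u|\le C_0$, where $C_0$ is a large constant independent of $K$. Take scalars $\xi_k$ and vectors $g_k,h_{kl}$ of the length of block $k$, all with independent $N(0,1/n)$ entries and independent of $T$. Put

$$\Xi=\tfrac12\psi^\top X\psi+\sum_k\xi_k|w_{>k}||u_k|,\qquad\Xi'=\zeta^\top\psi,\qquad\zeta_k=\Big(\sum_{l<k}|u_l|h_{kl},\ \ |w_{>k}|g_k\Big).$$

The difference of the two covariances is

$$\frac1n\sum_k\big(|w_{>k}||w'_{>k}|-w_{>k}^\top w'_{>k}\big)\big(|u_k||u_k'|-u_k^\top u_k'\big),$$

so the comparison applies. The terms containing $\xi_k$ are uniformly $o_P(1)$.

For each $k$, the finitely many vectors $g_k,h_{kl}$ have squared norms tending to $\delta$ and mutual inner products tending to zero. Hence $\zeta^\top M\zeta=\psi^\top\mathcal S(M)\psi+o_P(1)$ uniformly. By (5.7),

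$$2\Xi'-\psi^\top H_0\psi=-(\psi-M\zeta)^\top M^{-1}(\psi-M\zeta)+O(\delta)+o_P(1).\tag{5.8}$$

On the other hand,

$$\max_u\,(-\psi^\top H\psi)=w^\top\tilde TE^{-1}\tilde T^\top w-1/f(0),\tag{5.9}$$

and by (5.6) the maximizer has $|u|\le C_0$.

For $f=a$, the matrix $M^{-1}$ is positive definite, since its blocks have first entry $1/f>0$ and determinant $f/f'>0$. Thus (5.8), (5.9) and the comparison give $\lambda_{\max}(\tilde TE^{-1}\tilde T^\top)\le1/a(0)+C\delta$ with high probability.

For $f=b$, note that $\zeta_k$ depends on $u$ only through $u_{<k}$. Given $w$, we can therefore choose $u_1,\dots,u_K$ successively so that

$$(\psi-M\zeta)_k=\Big(r_k,\ \frac{r_k}{s(t_k)f(t_k)}\Big)$$

for some vectors $r_k$. The quadratic form of $M(t_k)^{-1}$ at this pair equals $|r_k|^2/(s(t_k)^2f'(t_k))\le0$. With high probability, for all $w$ this choice satisfies

$$|u_k|^2\le C\big(|w_k|^2+\delta+\delta|u_{<k}|^2\big),$$

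with $C$ independent of $C_0$. The discrete Gronwall inequality then gives $|u|\le C_0$. So the min–max of (5.8) is at least $-C\delta-o_P(1)$. The comparison yields $\lambda_{\min}(\tilde TE^{-1}\tilde T^\top)\ge1/b(0)-C\delta$ with high probability.

Now apply (5.6) and let $K\to\infty$. ∎

The next lemma explains the choice of the system (2.3). Both edges are nearly attained by vectors with the same block norms.

**Lemma 5.2.** *Let $\varepsilon>0$. For every sufficiently large $K$, with high probability there are nonzero vectors $v^a,v^b$ such that $|v_k^a|=|v_k^b|$ for all $k$ and*

$$\left|\frac{|\tilde T^{-\top}v^f|^2}{(v^f)^\top E^{-1}v^f}-f(0)\right|<\varepsilon,\qquad f\in\{a,b\}.$$

*Proof.* Let $(f,\phi)$ be $(a,\alpha)$ or $(b,\beta)$. Define

$$q_1=t/W,\qquad q_2=\phi^2-s^2f^2q_1,\qquad Q(t)=\operatorname{diag}(q_1,q_2).$$

The function $q_1$ is the same in both cases. From (2.3) and (5.4),

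$$q_1'=\frac{(\alpha+\beta)^2}{W^2}=\frac{\phi^2f'^2}{f^4}>0,\qquad(\phi^2)'=-2f^2q_1 .$$

Multiplying out, we obtain

$$(MQM)^{22}=q_1',\qquad(MQM)^{11}=f^2q_1+2s^2ff'q_1+s^2f^2q_1'=-q_2' .\tag{5.10}$$

Moreover, $q_1(0)=0$, and $q_2(c)=0$ by (2.4). The second identity in (5.10) reads $-q_2'=(M^{11})^2q_1+(M^{12})^2q_2$. Solving it backwards from $c$ shows that $q_2\ge0$. Let $Q$ have the blocks $Q(t_k)$. Integrating (5.10) gives

$$\|\mathcal S(MQM)-Q\|\le C\delta .\tag{5.11}$$

Assume for the moment that all blocks have the same size. Let $g$ be an independent $N_{2p}(0,I/n)$ vector, and define the Chebyshev-type recursion

$$\psi^{(-1)}=0,\qquad\psi^{(0)}=MQ^{1/2}g,\qquad\psi^{(j+1)}=M\big(X\psi^{(j)}-\mathcal S(M)\psi^{(j-1)}\big).\tag{5.12}$$

Consider the $2K\times2K$ matrix of inner products between the components of $\psi^{(j)}$ and those of $\psi^{(j')}$. We claim that it converges in probability to zero if $j\ne j'$, and to $\delta\Gamma_j$ if $j=j'$, where

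$$\Gamma_0=MQM,\qquad\Gamma_{j+1}=M\mathcal S(\Gamma_j)M .\tag{5.13}$$

To prove this, write $\psi^{(j)}=P_jg$, where the blocks of $P_j$ are polynomials in the blocks of $X$. Concentration in $g$ replaces the inner products by $\delta$ times sums of normalized traces of such polynomials. Independent $N\times N$ matrices with i.i.d. $N(0,1/N)$ entries converge in $*$-distribution, in probability, to a free circular system (Voiculescu (1991); for real entries see Schultz (2005)).

The limits can therefore be computed on the full Fock space, with vacuum vector $\Omega$, by replacing $X$ with $\Lambda+\Lambda^*$. Here $\Lambda$ is a $2K\times2K$ matrix of operators. At each position where $X$ has a nonzero block, its entry is $\sqrt\delta$ times a creation operator, and elsewhere it is zero. These creation operators are isometries with mutually orthogonal ranges, and their adjoints annihilate $\Omega$.

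These relations give $\Lambda^*M\Lambda=\mathcal S(M)$. Induction in (5.12) then yields, entrywise,

$$P_j\Omega=(M\Lambda)^jMQ^{1/2}\Omega .$$

The entries are tensors of degree $j$, so different values of $j$ are orthogonal. Left multiplication by $\Lambda$ changes the Gram matrix $\Gamma$ of the rows into $\mathcal S(\Gamma)$. Left multiplication by $M$ changes it into $M\Gamma M$. This proves the claim.

Fix an integer $J$. By (5.11) and (5.13), $\Gamma_j=MQM+O_J(\delta)$ in norm for $j\le J$. Put $\Psi=(w,u)=J^{-1/2}\sum_{j=0}^{J-1}\psi^{(j)}$. Summing (5.12) gives

$$\big(M^{-1}+\mathcal S(M)-X\big)\Psi=J^{-1/2}\Big[M^{-1}\big(\psi^{(0)}-\psi^{(J)}\big)+\mathcal S(M)\psi^{(J-1)}\Big].$$

Given a small $\varepsilon_1>0$, choose $J$ large, and then take any $K$ large enough in terms of $J$. By (5.7) and (5.10), with high probability,

$$|\Psi|\le C,\qquad|H\Psi|\le\varepsilon_1,\qquad\max_k\left|\frac{|u_k|^2}{\delta q_1'(t_k)}-1\right|\le\varepsilon_1 .\tag{5.14}$$

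If the block sizes differ, run the construction on $\lfloor p/K\rfloor$ coordinates of each block and pad with zeros. The at most $2K$ additional coordinates of $H\Psi$ are conditionally centred normal with variance $O(1/n)$, so (5.14) still holds.

By (5.14), $\tilde Tu=w/f(0)+O(\varepsilon_1)$ and $\tilde T^\top w=Eu+O(\varepsilon_1)$. Therefore

$$|\tilde T^{-\top}Eu|^2=|w|^2+O(\varepsilon_1)=f(0)\,u^\top Eu+O(\varepsilon_1),$$

and $u^\top Eu$ is bounded away from zero. Obtain $v^f$ by rescaling the $k$th block of $Eu$ to have norm exactly $e(t_k)\sqrt{\delta q_1'(t_k)}$. This changes the vector by $O(\varepsilon_1)$, and the prescribed norms do not depend on $f$. Taking $\varepsilon_1$ small completes the proof. ∎

**Lemma 5.3.** *Let $d$ be positive and continuous on $[0,c]$, and put $D_d=\operatorname{diag}(d(cj/p))_{j=1}^p$. For a deterministic orthogonal matrix $O$, let $T_x$ be the Cholesky factor of the sample covariance matrix of $Ox_1,\dots,Ox_m$. Take $T$ independent of it, with $n=m-1$. Then the Hausdorff distance between the spectra of $T_xD_dT_x^\top$ and $TD_dT^\top$ tends to zero in probability, uniformly in $O$.*

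*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $A=A_0+\sum_iA_i$ be a symmetric $N\times N$ matrix, where $A_0$ is deterministic and the $A_i$ are independent, symmetric and centred, with $\|A_i\|\le r$. Put

$$v^2=\|\mathbb E(A-A_0)^2\|,\qquad v_*^2=\sup_{|u|=|u'|=1}\mathbb E\,|u^\top(A-A_0)u'|^2 .$$

Let $A^g$ be an independent Gaussian symmetric matrix with the same mean and covariance. Then, for every $t>0$, with probability at least $1-N\exp(-t)$ the Hausdorff distance between the two spectra is at most a universal constant times

$$v_*t^{1/2}+r^{1/3}v^{2/3}t^{2/3}+rt .$$

Let $Z$ have the rows $(Ox_i)^\top/\sqrt{m-1}$. We call a symmetric matrix of order $O(m)$ a *pencil* if it is a deterministic matrix plus a fixed number of terms $UZU'+(UZU')^\top$, where $U,U'$ are deterministic and of bounded norm. We first show that the spectrum of a pencil is within $o_P(1)$ of that of its Gaussian version.

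Choose $\eta>0$ with $(1/2-\eta)(4+\varepsilon_0)>2$. Truncate the entries of the $x_i$ at $m^{1/2-\eta}$ and standardize them again. For the resulting pencil,

$$r=O(m^{-\eta}),\qquad v_*=O(m^{-1/2}),\qquad v^2\le Nv_*^2=O(1).$$

The theorem with $t=2\log m$ gives the assertion for the truncated entries. Applied to the symmetric dilation of the truncated $Z$, it also shows that this matrix has bounded norm. With high probability no entry is truncated. The truncated mean is $o(m^{-1/2})$ and the truncated variance tends to one. So the modification changes $Z$ by $o_P(1)$ in norm, and the assertion holds for the original entries.

By uniform approximation and monotonicity in $D_d$, it suffices to treat weights that equal a constant $d_k>0$ on block $k$. Constants may now depend on $K$ and on the $d_k$. For $0\le k\le K$, let $Z_k$ consist of the column $m^{-1/2}\mathbf 1_m$ and the first $k$ column blocks of $Z$. Let $\Pi_k$ be the projection on its column space, and put

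$$N_k=\begin{pmatrix}I_m&Z_k\\Z_k^\top&0\end{pmatrix}.$$

In the Gaussian case, $N_k$ and $N_k^{-1}$ are bounded with high probability. Since $N_k$ is a pencil, the same is true in general. In particular, the sample covariance matrix is nonsingular with high probability.

The upper left block of $N_k^{-1}$ is $I-\Pi_k$. The matrix $Z^\top(I-\Pi_k)Z$ is the sum of the outer products of the columns of $T_x$ in the blocks after $k$. With $d_0=0$ and $\omega_k=d_{k+1}-d_k$, this gives

$$T_xD_dT_x^\top=\sum_{k=0}^{K-1}\omega_kZ^\top(I-\Pi_k)Z .$$

Form the pencil $A_\lambda$ whose diagonal blocks are $\lambda I_p$ and the matrices $\omega_k^{-1}N_k$ with $\omega_k\ne0$. Join the first block to each of the others by $(Z^\top,0)$. The Schur complement in the first block is $\lambda I-T_xD_dT_x^\top$. If $\Delta(\lambda)$ is the distance from $\lambda$ to the spectrum of $T_xD_dT_x^\top$, block inversion gives, with high probability,

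$$C^{-1}\min\{\Delta(\lambda),1\}\le\operatorname{dist}(0,\operatorname{spec}A_\lambda)\le\Delta(\lambda).$$

The same inequalities hold in the Gaussian case. The middle term is $1$-Lipschitz in $\lambda$. Using finite grids, we see that it differs between the two cases by $o_P(1)$, uniformly on bounded intervals. Both spectra are bounded with high probability, so the lemma follows. ∎

### Proof of Theorem 2.3

Let $G$ be the Cholesky factor of $\Sigma$. Then $O=G^{-1}\Sigma^{1/2}$ is orthogonal, $B=GT_x$, and $G^{-1}\hat\Sigma_*G^{-\top}=T_xDT_x^\top$. By Lemma 5.3, it is enough to show that the extreme eigenvalues of $TDT^\top$ converge to $1/a(0)$ and $1/b(0)$.

Lemma 5.1 gives one inequality for each. For the reverse inequalities, evaluate the Rayleigh quotient of $\tilde TE^{-1}\tilde T^\top$ at $\tilde T^{-\top}v^f$, with $v^f$ from Lemma 5.2, and use (5.6). ∎

All lower bounds follow from the next lemma. Its first step is the classical invariance reduction (Kiefer (1957), James and Stein (1961)). Its second step exchanges the two vectors of Lemma 5.2.

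**Lemma 5.4.** *Let $1\le\rho<\kappa(c)$ and $\eta>0$. The following holds for all sufficiently large $m$. Let $\mathcal C(Y)$ be a jointly measurable set of covariance matrices depending on the $p\times m$ data matrix $Y$, and suppose that $P_\Sigma(\Sigma\in\mathcal C(Y))\ge\eta$ for every $\Sigma$. Then there are a data matrix $Y$, matrices $\Sigma_1,\Sigma_2\in\mathcal C(Y)$, and vectors $d_1,d_2$ with $\mathbf 1^\top d_1=\mathbf 1^\top d_2=0$, such that $R^{-4}\Sigma_1\preceq\Sigma_2\preceq R^4\Sigma_1$ and*

$$d_1^\top\Sigma_1d_1>\rho\,d_2^\top\Sigma_1d_2,\qquad d_2^\top\Sigma_2d_2>\rho\,d_1^\top\Sigma_2d_1 .\tag{5.15}$$

*For a randomized set, the same holds for some value of the randomization.*

*Proof.* Take $n=m$. The lower triangular matrices with positive diagonal form a solvable, hence amenable, locally compact group. Let $\mathcal K$ be its compact subset defined by $\|G\|,\|G^{-1}\|\le R$. By Reiter's condition (see, Greenleaf (1969)), there is a random element $B$ of the group such that the laws of $BG^{-1}$ and $B$ are within $\eta/4$ in total variation for every $G\in\mathcal K$.

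Let $U$ be uniform on the $p\times m$ matrices with orthonormal rows, and take $B,T,U$ independent. Given $B$, the matrix $\sqrt m\,BTU$ has law $P_{BB^\top}$. Hence

$$P\big(T\in\mathcal K,\ BB^\top\in\mathcal C(\sqrt m\,BTU)\big)\ge\eta-o(1).$$

Conditionally on $T$, replace $B$ by $BT^{-1}$. For large $m$ we obtain

$$P\big(T\in\mathcal K,\ BT^{-1}T^{-\top}B^\top\in\mathcal C(\sqrt m\,BU)\big)\ge\eta/2 .$$

Fix values of $B$ and $U$, and of any randomization, for which the conditional probability is at least $\eta/2$. With $Y=\sqrt m\,BU$, the set

$$\mathcal A=\{G\in\mathcal K:\ BG^{-1}G^{-\top}B^\top\in\mathcal C(Y)\}$$

then satisfies $P(T\in\mathcal A)\ge\eta/2$.

Represent the diagonal entries of $T$ as norms of Gaussian vectors. The spectral norm distance from $T$ to $\mathcal A$ is then an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector, and it vanishes with probability at least $\eta/2$. By Gaussian concentration it tends to zero in probability, uniformly over such sets $\mathcal A$. By (5.6), $\tilde T$ lies with high probability in the open $C\sqrt\delta$-neighbourhood $\mathcal A'$ of $\mathcal A$.

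Fix $\rho'\in(\rho,\kappa(c))$ and a large $K$. Let $O$ be Haar distributed on the group of block diagonal orthogonal matrices. The law of $\tilde T$ is invariant under conjugation by this group. By Fubini's theorem and Lemma 5.2, we can fix a realization of $\tilde T$ with two properties:

- $O\tilde TO^\top\in\mathcal A'$ with Haar probability greater than $3/4$;
- there are $v^a,v^b$ with equal block norms and $|\tilde T^{-\top}v^b|^2>\rho'|\tilde T^{-\top}v^a|^2$.

Since the block norms agree, reflections within the blocks give a block diagonal orthogonal matrix $O_0$ that exchanges $v^a$ and $v^b$. With Haar probability greater than $1/2$, both

$$\tilde T_1=O\tilde TO^\top\qquad\text{and}\qquad\tilde T_2=(OO_0)\tilde T(OO_0)^\top$$

lie in $\mathcal A'$. Let $\theta$ be the unit vector along $B^{-1}\mathbf 1$. Since $\mathbb E(\theta^\top Ov)^2\le|v|^2/\lfloor p/K\rfloor$ for every $v$, for large $m$ we can choose such an $O$ that also satisfies $|\theta^\top Ov^f|\le\sqrt\delta\,|v^f|$ for $f=a,b$. By construction,

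$$|\tilde T_1^{-\top}Ov^b|=|\tilde T_2^{-\top}Ov^a|=|\tilde T^{-\top}v^b|,\qquad|\tilde T_1^{-\top}Ov^a|=|\tilde T_2^{-\top}Ov^b|=|\tilde T^{-\top}v^a| .$$

Choose $T_j\in\mathcal A$ within $C\sqrt\delta$ of $\tilde T_j$. Let $v_1$ and $v_2$ be the projections of $Ov^b$ and $Ov^a$ on $\theta^\perp$. These replacements change each of the four norms by a factor $1+O(\sqrt\delta)$. Set

$$\Sigma_j=BT_j^{-1}T_j^{-\top}B^\top,\qquad d_i=B^{-\top}v_i .$$

Then $\Sigma_j\in\mathcal C(Y)$, $\mathbf 1^\top d_i=0$ and $d_i^\top\Sigma_jd_i=|T_j^{-\top}v_i|^2$. So (5.15) holds if $K$ was chosen large enough in terms of $\rho$, $\rho'$ and $c$. Finally, $R^{-2}BB^\top\preceq\Sigma_j\preceq R^2BB^\top$ for $j=1,2$. ∎

### Proof of Theorem 3.1

For a positive definite matrix $A$, the resolution of $w\mapsto w^\top Aw$ is at most the ratio of the extreme eigenvalues of $\Sigma^{-1}A$. We denote this ratio by $\operatorname{cond}(\Sigma^{-1}A)$.

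(i) The measures $\hat V_S$ and $\hat L_S$ induce the same ranking. Lemma 5.3 with $d\equiv1$ gives $\operatorname{cond}(\Sigma^{-1}S_m)\xrightarrow{P}\kappa_S(c)$, which is the upper bound.

By the Marchenko–Pastur law and interlacing, the extremes of $d^\top S_md/d^\top\Sigma d$ over the hyperplane $\mathbf 1^\top d=0$ also converge to $(1\pm\sqrt c)^2$. So, for $\rho<\kappa_S(c)$, with high probability there are $d_1,d_2$ in this hyperplane with

$$d_1^\top\Sigma d_1>\rho\,d_2^\top\Sigma d_2,\qquad d_1^\top S_md_1<d_2^\top S_md_2 .$$

The portfolios $\mathbf 1/p+\lambda d_i$ inherit both inequalities for large $\lambda$.

(ii) This follows from Theorems 2.2 and 2.3.

(iii) We may assume $\rho\ge1$. Fix $\rho'\in(\rho,\kappa(c))$, and consider any $\Sigma_1,\Sigma_2,d_1,d_2$ that satisfy the conclusions of Lemma 5.4 with $\rho'$. Let $w_0$ be the GMV portfolio of $\Sigma_1$, and choose units in which $w_0^\top\Sigma_1w_0=1$. Under $\Sigma_2$, the variance of $w_0$ is at most $R^4$, and the minimum variance is at least $R^{-4}$.

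Rescale $d_1$ and $d_2$ by a common factor so that $d_1^\top\Sigma_1d_1=N$. By (5.15) and the comparability of the two matrices, all four numbers $d_i^\top\Sigma_jd_i$ lie in $[R^{-8}N,R^4N]$. Adding $w_0$ changes their square roots by at most $R^2$. For a sufficiently large $N=N(\rho,\rho',c)$, the portfolios $w_i=w_0+d_i$ therefore satisfy

$$w_1^\top\Sigma_1w_1>\rho\,w_2^\top\Sigma_1w_2,\qquad w_2^\top\Sigma_2w_2>\rho\,w_1^\top\Sigma_2w_1 .$$

Their relative losses under both matrices are at most $\ell:=R^8(\sqrt N+1)^2$.

Suppose that the assertion fails for this $\ell$. Then, for some $\eta>0$ and arbitrarily large $m$, there is a risk measure for which the set $\mathcal C(Y)=\{\Sigma:\mathcal R_\ell(\hat V)\le\rho\}$ has coverage at least $\eta$ at every $\Sigma$. Apply Lemma 5.4 with $\rho'$. The membership $\Sigma_1\in\mathcal C(Y)$ forces $\hat V(w_1)>\hat V(w_2)$, while $\Sigma_2\in\mathcal C(Y)$ forces the opposite inequality. This is a contradiction. ∎

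### Proof of Theorem 3.2

(i) For the rule based on $A$, put $P=A^{-1/2}\Sigma A^{-1/2}$ and $v=A^{-1/2}\theta$. Then

$$1+L=\frac{(v^\top Pv)(v^\top P^{-1}v)}{|v|^4}.$$

The Kantorovich inequality and its equality case give $\bar L=(k-1)^2/(4k)$, where $k=\operatorname{cond}(\Sigma^{-1}A)$. Now insert the limits $\kappa_S(c)$ and $\kappa(c)$.

(ii) Choose $\rho\in[1,\kappa(c))$ with $(\rho-1)^2/(4\rho)\ge\lambda$. If the assertion fails, Lemma 5.4 applies to $\mathcal C(Y)=\{\Sigma:\bar L(\hat w)\le\lambda\}$. By (5.15), it gives $\Sigma_1,\Sigma_2\in\mathcal C(Y)$ with $\operatorname{cond}(\Sigma_1^{-1}\Sigma_2)=k^2$ for some $k>\rho$.

The loss is invariant under linear changes of coordinates and under rescaling of $\Sigma$. We may therefore assume that $\Sigma_1$ and $\Sigma_2$ are diagonal, with first two entries $(k,1)$ and $(1,k)$. Take $\theta=(1,1,0,\dots,0)^\top$. Then $\theta^\top\Sigma_j^{-1}\theta=1+1/k$ for both $j$, and $\theta^\top w=1$ implies $w^\top(\Sigma_1+\Sigma_2)w\ge(1+k)/2$. Under one of the two matrices, the loss of $\hat w(\theta)$ is thus at least $(k-1)^2/(4k)>\lambda$. This is a contradiction. ∎

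### Proofs of Corollaries 3.3 and 3.4

The limit in Corollary 3.3 follows from Theorem 2.3. If $\mathcal E(\hat\Sigma)\le\lambda<1$, then $w\mapsto w^\top\hat\Sigma w$ has resolution at most $(1+\lambda)/(1-\lambda)$. So the lower bound follows from Theorem 3.1(iii).

For Corollary 3.4, use Theorem 2.1(iii) to choose $c'<1$ with $\kappa(c')>\rho$. Eventually $m\le m'=\lceil p/c'\rceil$. A risk measure based on $m$ observations is then also one based on $m'$ observations, and Theorem 3.1(iii) applies with $c'$. ∎
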